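# Depth, Control Time and Circuit Complexity of Universal Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how deep a residual network, or how long a controlled flow, must be to approximate a given target when the architecture is only known to be universal. Here universal means that compositions of layers approximate orientation-preserving diffeomorphisms of $\mathbb R^d$, $d\ge2$, in $C^3$ on compact sets. No rate, invariance or closure under inverses is assumed. For uniformly analytic architectures, we prove that the minimal depth and the minimal control time for $L^p$ accuracy $\varepsilon$ are polynomially equivalent to the Boolean circuit complexity of the target, up to an additive $\log(1/\varepsilon)$. All such architectures therefore find the same targets easy. We also prove a Solovay–Kitaev theorem: analytic diffeomorphisms are approximated uniformly at depth polylogarithmic in $1/\varepsilon$. Without analyticity, a fixed finite set of layers interpolates data and approximates Hölder maps at the information-theoretic rates, up to logarithmic factors.

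**Key words.** deep neural networks, controllability, approximation rates, Solovay–Kitaev theorem, circuit complexity

**MSC codes.** 93B05, 41A25, 68T07, 68Q06

## 1. Introduction

A deep network builds a complicated map by composing simple ones. In a residual network the simple maps have the form $x\mapsto x+W\sigma(Ax+b)$. When the steps are small, their composition is modelled by the flow of a control system
$$\dot x(t)=f_t(x(t)),\qquad f_t\in\mathcal F,\quad t\in[0,T],\tag{1.1}$$
and the horizon $T$ measures depth. The state dimension is fixed, so whatever such a model can express is due to composition.

The qualitative theory is well developed. Universal interpolation and universal approximation are known for residual architectures [16, 19] and for systems with finitely many vector fields [1, 2, 11]. Cheng, Li, Lin and Shen [9] proved that an affine invariant family interpolates universally exactly when it is non-linear; see also [8]. Cai [7] showed that a finite set of layers can be enough.

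The paper [9] ends its discussion with the quantitative problem of identifying the targets that are easy to approximate. In [10] its authors ask for an analogue of the theorems of Jackson and Bernstein. They express the minimal time as a sub-Finsler distance and compute it for ReLU networks in one dimension. In higher dimensions, the available bounds come from constructions adapted to particular architectures [3, 10, 19]. This leaves open whether a general universal architecture has any useful rate, and how much the class of easy targets depends on the architecture.

We answer both questions at the polynomial scale. Our first result (Theorem 2.3) is a direct and an inverse theorem: for every universal, uniformly analytic architecture, the depth needed for a target is polynomially equivalent to its Boolean circuit complexity. The same holds for the minimal time of (1.1) (Corollary 2.4). Our second result (Theorem 2.5) approximates analytic diffeomorphisms uniformly at polylogarithmic depth. Our third (Theorem 2.6) gives nearly optimal rates for interpolation and for Hölder targets, with no analyticity assumption. Every upper bound uses a fixed finite set of layers and no additional dimension.

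## 2. Formulation and Results

Throughout, $d\ge2$, $K=[0,1]^d$, $1\le p<\infty$ and $0<\varepsilon\le1/4$. Logarithms have base 2, and $B_r$ is the closed ball of radius $r$ about the origin.

### 2.1. Layers, words and universality

A *layer* is a continuous map from an open subset of $\mathbb R^d$ to $\mathbb R^d$. Given a set $\mathcal L$ of layers, a *word* of length $L$ is a composition of $L$ of them, on its natural domain. Following [7], a finite subset $\mathcal V\subset\mathcal L$ is a *vocabulary*.

For a control family $\mathcal F$, the layers are the flow maps $\varphi_t^f$ with $f\in\mathcal F$ and $0\le t\le1$. As in [9], $\mathcal A_{\mathcal F,T}$ is the set of flow maps of (1.1) with piecewise constant controls and horizon at most $T$.

**Definition 2.1.** The set $\mathcal L$ is *universal* if, for every orientation-preserving smooth diffeomorphism $\Phi$ of $\mathbb R^d$ and all $R,\delta>0$, some word $w$ is $C^\infty$ near $B_R$ and satisfies $\|w-\Phi\|_{C^3(B_R)}<\delta$. It is *analytically universal* if $w$ can be chosen real analytic near $B_R$.

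Nothing is assumed about the length of $w$, and the inverse of a layer need not be a word. In particular, $\mathcal F$ need not be symmetric.

**Proposition 2.2.** *The following sets are universal.*

1. *The flows of a symmetric family of smooth fields that generates a $C^\infty$-dense Lie algebra.*
2. *The layers $x+W\sigma(Ax+b)$ with $\|W\|,\|A\|\le1$ and $b\in\mathbb R^d$, where $\sigma$ is smooth and not a polynomial; also the flows of the corresponding fields.*
3. *The flows of an affine invariant family containing a smooth, globally Lipschitz, non-affine field.*
4. *The flows of $\{W\operatorname{ReLU}(Ax+b)\}$.*

*Universality is analytic in case 4, and in the other cases when the data are analytic.*

Case 1 includes the finite families of [2, 11]. Definition 2.1 is stronger than density in $L^p$. Some strengthening is necessary, because $L^p$ density alone implies no rate (Example 3.10).

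We call $\mathcal L$ *uniformly analytic* if every layer is $x+f(x)$, with $f$ holomorphic on a common strip $\{|\operatorname{Im}z|<\rho\}$ and bounded there by a common constant. Case 2 with $\sigma=\tanh$ or the logistic function is an example.

### 2.2. Depth and circuit complexity

For a measurable $F:K\to K$, let $\mathsf D_{\mathcal L}(F,\varepsilon)$ be the least length of a word $w$, defined on $K$, with $\|w-F\|_{L^p(K)}\le\varepsilon$. Let $T_{\mathcal F}(F,\varepsilon)$ be the infimum of those $T$ for which $\mathcal A_{\mathcal F,T}$ contains such a map.

A *program* $\Pi$ with $k$ digits, $M\ge dk$ registers and $S$ steps acts on $x\in[0,1)^d$ as follows. Each register holds one bit. Initially the first $dk$ registers hold the first $k$ binary digits of the coordinates of $x$, and the others hold zero. Each step overwrites one register with a Boolean function of two registers. At the end, the first $dk$ registers are read as the digits of a point $\Pi(x)$.

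The *size* of $\Pi$ is $M+S$. Up to a constant factor, this is the size of a Boolean circuit with its inputs and outputs counted. Let $\mathsf C(F,\varepsilon)$ be the least size of a program with $\|\Pi-F\|_{L^p(K)}\le\varepsilon$.

### 2.3. Main results

#### 2.3.1. Characterisation of the easy targets

**Theorem 2.3.** *Let $\mathcal L$ be analytically universal. There are a vocabulary $\mathcal V\subset\mathcal L$ and a constant $C$ such that, for all measurable $F:K\to K$ and all $\varepsilon$,*
$$\mathsf D_{\mathcal L}(F,2\varepsilon)\le\mathsf D_{\mathcal V}(F,2\varepsilon)\le\big(\mathsf C(F,\varepsilon)+\log(1/\varepsilon)\big)^C.\tag{2.1}$$
*If $\mathcal L$ is also uniformly analytic, then conversely*
$$\mathsf C(F,2\varepsilon)\le\big(\mathsf D_{\mathcal L}(F,\varepsilon)+\log(1/\varepsilon)\big)^C.\tag{2.2}$$

**Corollary 2.4.** *Let the fields of $\mathcal F$ be holomorphic and uniformly bounded on a common strip, and let their flows be universal. There is $C$ such that, for all $F$ and $\varepsilon$,*
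$$T_{\mathcal F}(F,2\varepsilon)\le\big(\mathsf C(F,\varepsilon)+\log(1/\varepsilon)\big)^C,\qquad \mathsf C(F,2\varepsilon)\le\big(T_{\mathcal F}(F,\varepsilon)+\log(1/\varepsilon)\big)^C.$$

Thus a target can be approximated in time polylogarithmic in $1/\varepsilon$ if and only if it has circuits of polylogarithmic size. For deep learning, this means that no two architectures in our class are separated by more than a polynomial. Greater width and real-valued weights also give at most a polynomial gain, whenever the larger network can be evaluated by a circuit of polynomial size. For control, it means that a superpolynomial lower bound on the time needed for a target is equivalent to a circuit lower bound.

Circuits have long been simulated by systems designed for that purpose [18, 20]. Kratsios et al. [14] obtain emulation results and minimax rates for a broad class of non-affine feedforward models, in which the weights and the width can be chosen. In Theorem 2.3 the layers are given, the dimension is $d$, and no affine map or inverse is known to be available exactly.

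#### 2.3.2. A Solovay–Kitaev theorem

**Theorem 2.5.** *Let $\mathcal L$ be analytically universal, and let $F$ be an orientation-preserving real analytic diffeomorphism of $\mathbb R^d$. There are a vocabulary $\mathcal V$ and a constant $C$ such that, for every $\varepsilon$, some word $w$ over $\mathcal V$ of length at most $(\log(1/\varepsilon))^C$ satisfies $\|w-F\|_{C(K)}\le\varepsilon$.*

The classical theorem gives such a bound for dense subgroups of $SU(n)$ [12], and it extends to other finite-dimensional Lie groups [15]. Bouland and Giurgica-Tiron [5] removed the need for inverses in $SU(n)$ and $SL(n,\mathbb C)$. Theorem 2.5 is both inverse-free and infinite-dimensional.

#### 2.3.3. Rates of interpolation and approximation

**Theorem 2.6.** *Every universal $\mathcal L$ contains a vocabulary $\mathcal V$ with the following properties.*

1. *There is $C$ such that, whenever $x_1,\dots,x_N\in K$ have mutual distances at least $\delta\in(0,1]$ and $y_1,\dots,y_N\in K$, some word $w$ over $\mathcal V$ of length at most $N(\log\frac1{\delta\varepsilon})^C$ satisfies $|w(x_i)-y_i|\le\varepsilon$ for all $i$.*
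2. *For all $s,H>0$ there is $C$ such that every $F:K\to K$ with Hölder norm $\|F\|_{C^s}\le H$ satisfies $\mathsf D_{\mathcal V}(F,\varepsilon)\le\varepsilon^{-d/s}(\log(1/\varepsilon))^C$.*

*For any vocabulary and small $\varepsilon$, the worst-case lengths are at least $cN\log(1/\varepsilon)$ and $c\varepsilon^{-d/s}$, respectively.*

The lower bounds concern finite vocabularies. Weights of unbounded precision can beat the exponent $d/s$ [23].

We briefly describe the proofs. A commutator recursion in a group of diffeomorphisms loses a derivative at each stage. We correct only 2-jets, and shrink the domain so that higher-order errors decay. Without inverses, the errors of the factors of a commutator do not cancel. A Fourier estimate shows that a bounded number of commutators can nevertheless be tuned to any small target. This produces affine maps and one quadratic shear, to $n$ digits, on a ball of radius $2^{-O(n)}$. We contract $K$ into this ball, compute there, and expand again.

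Several ingredients have precedents. Rescaling near a contracting fixed point is standard for pseudogroups [17]. Shears and Hénon-like maps are the building blocks in [4, 22], and the use of coordinates as stacks of digits comes from [18, 20].

Our exponents are large and have not been optimised. A polynomial equivalence also does not determine the closure of $\mathcal A_{\mathcal F,T}$ for a fixed $T$, and that finer problem from [9] is not settled here.

## 3. Proof of Main Results

Constants may depend on $d$, $p$ and the architecture, and may change from line to line.

### 3.1. Preliminaries

We use four classical facts.

- **(F1)** Suppose that all eigenvalues of a smooth map at a fixed point have modulus in $[0.499,0.501]$. Then the map is locally conjugate to its linear part by a smooth map tangent to the identity, which is analytic if the given map is. This is the non-resonant case of the theorems of Poincaré and Sternberg [21].
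- **(F2)** Let $q$ be real on an interval $I\subset[-m,m]$, and holomorphic and bounded by $m$ on its complex $1/m$-neighbourhood. Then $q$ is within $2^{-b}$ on $I$ of a polynomial of degree at most $(m+b)^C$ with coefficients at most $2^{(m+b)^C}$. This follows from Bernstein's theorem [13].
- **(F3)** Fix $\rho,H>0$ and let $L\ge1$. A function holomorphic and bounded by $H$ on the complex $\rho$-neighbourhood of a subset of $B_L$ can be evaluated there to $k$ digits by a circuit of size $(L+k)^C$. Indeed, one stores Taylor polynomials of degree $O(k)$ on $O(L^d)$ cells and uses fixed-point arithmetic.
- **(F4)** There are cut-off functions in the Gevrey class $|D^j\chi|\le C^{j+1}(j!)^2$. This class is preserved by differentiation, products and composition with analytic maps. Its periodic members have Fourier coefficients $O(e^{-c\sqrt{|\xi|}})$.

The next lemma replaces exact inverses. The perturbations $\alpha_i$ in it need not be continuous.

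**Lemma 3.1.** *Let $\mathfrak b:E_1\times E_2\to E$ be a bilinear map of Euclidean spaces whose image spans $E$. There are an integer $J$ and $\delta>0$ with the following property. If $\alpha_1,\alpha_2$ are Borel maps from the unit balls of $E_1,E_2$ to $E$, bounded by $\delta$, then every $z$ with $|z|\le\delta$ lies in the closure of*
$$\Big\{\sum_{i=1}^J\big(\mathfrak b(u_i,v_i)+\alpha_1(u_i)+\alpha_2(v_i)\big):\ |u_i|,|v_i|\le1\Big\}.$$

*Proof.* Let $\mu$ be the law of $\mathfrak b(u,v)+\alpha_1(u)+\alpha_2(v)$, with $u,v$ independent and uniform in the unit balls. Then
$$\hat\mu(\xi)=c\iint e^{i\xi\cdot\mathfrak b(u,v)}f_1(u)f_2(v)\,du\,dv,$$
where $f_1,f_2$ are bounded by 1 and supported in the unit balls.

By the spanning assumption, the form $\xi\cdot\mathfrak b$ has a singular value $\sigma\ge c|\xi|$. In singular coordinates it is $\sigma u^1v^1$ plus a form in the remaining variables. Freezing those variables and applying Plancherel's theorem gives
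$$|\hat\mu(\xi)|\le C(1+|\xi|)^{-1/2},$$
uniformly in $\alpha_1,\alpha_2$.

Take $J=2\dim E+2$. Then $\mu^{*J}$ has a continuous density, equal at $z$ to a positive constant times $\int\hat\mu(\xi)^Je^{-i\xi\cdot z}d\xi$. Let $\mu_0$ be the law for $\alpha_1=\alpha_2=0$. It is symmetric and $J$ is even, so $\int\hat\mu_0^J>0$. Moreover,
$$|\hat\mu^Je^{-i\xi\cdot z}-\hat\mu_0^J|\le\min\big\{(2J+1)\delta|\xi|,\ C(1+|\xi|)^{-J/2}\big\}.$$
By dominated convergence, the density is positive at $z$ when $\delta$ is small. Hence $z\in\operatorname{supp}\mu^{*J}$. ∎

### 3.2. Affine maps and a shear at small scales

Let $\mathcal L$ be universal. Fix a base point $o$, to be chosen in Section 3.3, and write
$$w^{[r]}(x)=r^{-1}\big(w(o+rx)-o\big).$$
Let $\mathcal P$ be the space of polynomial fields $P=P_0+P_1+P_2$ of degree at most two, with $P_i$ homogeneous of degree $i$. Write $|P_i|$ for the supremum on $B_1$, and fix a Euclidean norm on $\mathcal P$ dominating these three quantities. Call $P$ *$\eta$-admissible* if $|P_0|,|P_1|\le1/10$ and $|P_2|\le\eta^{2/3}$.

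Given a vocabulary, let $\mathrm S(r,\eta,\ell)$ be the following statement.

> For every $\eta$-admissible $P$ there is a word $w_P$ of length at most $\ell$ such that $E_P=w_P^{[r]}-\mathrm{id}-P$ is smooth near $B_1$ and $\|E_P\|_{C^3(B_1)}\le\eta$.

**Lemma 3.2.** *There are $J$ and $\eta_0>0$, depending only on $d$, such that for $\eta\le\eta_0$,*
$$\mathrm S(r,\eta,\ell)\ \Longrightarrow\ \mathrm S\big(r\eta^{1/9},\eta^{6/5},(4J+1)\ell\big).$$

*Proof.* We work at scale $r$ and omit the superscript. Let $w_P$ be the first suitable word in a fixed enumeration, so that $P\mapsto E_P$ is Borel. Write $\mathrm j$ for the Taylor polynomial of degree two at 0.

The brackets $[U,V]=DV\,U-DU\,V$, with $U$ affine and $V\in\mathcal P$, span $\mathcal P$. Indeed, $U(x)=x$ gives the fields of degrees zero and two, and constant $U$ gives the linear fields. Take $J,\delta$ from Lemma 3.1 for this bracket. Put
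$$a=\Lambda\eta^{1/3},\qquad\beta=\eta^{2/3},$$
where $\Lambda$ is a large constant depending only on $d$.

*Step 1: ideal commutators.* Let $U$ be affine with norm at most $a$, and let $V\in\mathcal P$ have norm at most $\beta$. Write $(\mathrm{id}+U)^{-1}=\mathrm{id}+\bar U$. For small $\eta$, the fields $U,\bar U,\pm V$ are admissible. Conjugating $\mathrm{id}+V$ by $\mathrm{id}+U$ replaces $V$ by
$$(I+DU)^{-1}V\circ(\mathrm{id}+U)=V+[U,V]+O(a^2\beta).$$
Therefore, in $C^3(B_1)$,
$$(\mathrm{id}-V)\circ(\mathrm{id}+\bar U)\circ(\mathrm{id}+V)\circ(\mathrm{id}+U)=\mathrm{id}+[U,V]+O(a^2\beta+\beta^2).$$
A product of $J$ such blocks equals $\mathrm{id}+\sum_i[U_i,V_i]+O(\eta^{4/3})$.

*Step 2: actual commutators.* Replace each of the $4J$ factors by its word, starting with the innermost, and call the result $\kappa$. Replacing a factor $f$ by $f+E$ changes the product by
$$\Big(\int_0^1D\Gamma(f+tE)\,dt\ E\Big)\circ\Theta.$$
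Here $\Gamma$ is the composition of the later, polynomial, factors, and $\Theta$ is that of the earlier words. We have $\Gamma=\mathrm{id}+O(a)$ in $C^4(B_1)$ and $\Theta=\mathrm{id}+O(a)$ in $C^3(B_{1/2})$. So the change is $O(\eta)$ in $C^3(B_{1/2})$, and it equals $E+O(a\eta)$ in $C^2(B_{1/2})$. Thus $\|\kappa-\mathrm{id}\|_{C^3(B_{1/2})}=O(\eta)$, and
$$\mathrm j(\kappa-\mathrm{id})=\sum_{i=1}^J\Big([U_i,V_i]+\mathrm j(E_{U_i}+E_{\bar U_i})+\mathrm j(E_{V_i}+E_{-V_i})\Big)+O(\eta^{4/3}).\tag{3.1}$$

*Step 3: correction.* Given an $\eta$-admissible $P$, put $Z=-\mathrm j\big((I+DP)^{-1}E_P\big)$. Substitute $U_i=au_i$ and $V_i=\beta v_i$ in (3.1), and divide the sum by $a\beta=\Lambda\eta$. The two terms involving $E$, and $Z/(\Lambda\eta)$, are then bounded by $C_d/\Lambda$. Choose $\Lambda$ so that this is at most $\delta$. Lemma 3.1 provides $U_i,V_i$ with $\mathrm j(\kappa-\mathrm{id})=Z+O(\eta^{4/3})$.

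The new error is
$$E'=w_P\circ\kappa-\mathrm{id}-P=(I+DP)(\kappa-\mathrm{id})+P_2(\kappa-\mathrm{id})+E_P\circ\kappa.$$
It satisfies $\mathrm jE'=O(\eta^{4/3})$ and $\|E'\|_{C^3(B_{1/2})}=O(\eta)$.

*Step 4: rescaling.* Let $\lambda=\eta^{1/9}$. By Taylor's formula, for small $\eta$,
$$\|\lambda^{-1}E'(\lambda\,\cdot)\|_{C^3(B_1)}=O(\eta^{4/3}/\lambda+\eta\lambda^2)=O(\eta^{11/9})\le\eta^{6/5}.$$
Finally, if $P'$ is $\eta^{6/5}$-admissible, then $P=\lambda P'(\cdot/\lambda)$ is $\eta$-admissible, because $4/5-1/9>2/3$. Applying Step 3 to this $P$ proves the lemma. ∎

Decrease $\eta_0$ if necessary. For $\eta_0$-admissible $P$, the map $\mathrm{id}+P$ agrees on $B_1$ with an orientation-preserving diffeomorphism of $\mathbb R^d$, obtained by cutting off $P_2$. Universality and compactness give a vocabulary $\mathcal V$ for which $\mathrm S(1,\eta_0,\ell_0)$ holds for some $\ell_0$. Hence $\mathrm S(r_j,\eta_j,\ell_j)$ holds for all $j$, where
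$$\eta_j=\eta_0^{(6/5)^j},\qquad r_j=(\eta_j/\eta_0)^{5/9},\qquad\ell_j=(4J+1)^j\ell_0.\tag{3.2}$$

For large $n$, let $j=j(n)$ be the least index with $\eta_j\le2^{-10n}$, and put $\rho_n=2^{-n}r_j$. Then
$$\eta_j\ge2^{-12n},\qquad\ell_j\le n^C,\qquad2^{-8n}\le\rho_n\le2^{-n}.$$

**Lemma 3.3.** *For large $n$, each of the following maps is within $2^{-n/2}$, on $B_{2^{n/4}}$, of $w^{[\rho_n]}$ for some word $w$ of length at most $n^C$:*

1. *any map $Ax+v$ with $\det A>0$ and $\|A\|,\|A^{-1}\|,|v|\le2^{n/4}$;*
2. *the shear $x+x_1^2e_2$.*

*Proof.* Put $\epsilon_n=2^n\eta_j$ and $\beta_n=2^{-n}\eta_j^{2/3}$, so that $\epsilon_n\le2^{-n}\beta_n$. At scale $\rho_n$, the statement $\mathrm S(r_j,\eta_j,\ell_j)$ supplies two kinds of maps on $B_{2^n}$, with error at most $\epsilon_n$. They are the affine maps with $\|A-I\|\le1/10$ and $|v|\le2^n/10$, and the shear $x+\beta_nx_1^2e_2$.

For part 1, the singular value decomposition factors the map into $O(n)$ such affine steps. The linear part of any product of consecutive steps has norm at most $2^{n/4}$. The trajectories therefore stay in $B_{2^n}$, and the total error is $O(n2^{n/4}\epsilon_n)$.

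For part 2, let $\Delta=\operatorname{diag}(1,\beta_n,1,\dots,1)$. The required shear is $\Delta^{-1}\circ(x+\beta_nx_1^2e_2)\circ\Delta$. Factor each of $\Delta^{\pm1}$ into $O(n)$ equal steps. The trajectories again stay in $B_{2^n}$, and the total error is $O(n\epsilon_n/\beta_n)=O(n2^{-n})$. ∎

### 3.3. Entering and leaving the small scale

**Lemma 3.4.** *Let $R\ge1$. One can choose $o$ and $\mathcal V$, and smooth orientation-preserving embeddings $h,g$ of a neighbourhood of $B_R$, within distance 1 of the identity, such that the following holds. For large $n$ there are words $u_n,v_n$ of length at most $n^C$ with*
$$\big|\rho_n^{-1}(u_n(x)-o)-h(x)\big|\le2^{-n/4},\qquad\big|v_n(o+\rho_nx)-g(x)\big|\le2^{-n/4}\qquad(x\in B_R).$$
*If $\mathcal L$ is analytically universal, $h$ and $g$ can be taken analytic.*

*Proof.* Choose words $w_-$ and $w_+$ that are $\delta$-close in $C^2(B_{R+4})$ to $\frac12\mathrm{id}$ and $2\,\mathrm{id}$. For small $\delta$, both $w_-$ and $w_+^{-1}$ embed $B_{R+3}$ in itself, and their derivatives have singular values in $[0.499,0.501]$. Let $o,o'=O(\delta)$ be their fixed points and $A,A'$ their derivatives there. Apply Section 3.2 at $o$, and add the layers of $w_\pm$ to $\mathcal V$.

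*The charts.* Consecutive terms of the sequence $A^{-i}(w_-^i-o)$ differ by $O(\delta)(0.501^2/0.499)^i$. Its limit $h$ satisfies $h=\mathrm{id}+O(\delta)$ and $h\circ w_-=Ah$. If $h_0$ is the local linearisation from (F1), then $h=A^{-i}h_0\circ w_-^i$ for large $i$. So $h$ is a smooth, respectively analytic, orientation-preserving embedding with $h(o)=0$ and $Dh(o)=I$. Define $h'$ in the same way from $w_+^{-1}$, and let $g=(h')^{-1}$. The map $g$ is defined on $B_{R+2}$.

Let $i=O(n)$ be least with $0.501^i\le\rho_n$. Since $\rho_n\ge2^{-8n}$ and $\log0.499/\log0.501<1.006$, the matrices $N=\rho_n^{-1}A^i$ and $N'=\rho_n^{-1}(A')^i$ have singular values in $[2^{-n/20},1]$ for large $n$.

*Entering.* We have $w_-^i=h^{-1}\circ A^ih$, and hence $\rho_n^{-1}(w_-^i-o)=Nh+O(\rho_n)$. Follow $w_-^i$ by the word for $N^{-1}$ from Lemma 3.3. This gives $u_n$.

*Moving from $o$ to $o'$.* Let $z_0=o'-o$. Given $|z_t|\le r_t/10$, take the word $w_t$ supplied by $\mathrm S(r_t,\eta_t,\ell_t)$ for the constant field $z_t/r_t$. By Brouwer's theorem there is $z_{t+1}$ with
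$$w_t(o+z_{t+1})=o+z_t,\qquad|z_{t+1}|\le r_t\eta_t\le r_{t+1}/10.$$
The word $\kappa=w_0\circ\cdots\circ w_j$, with $j=j(n)$, sends $o+z_{j+1}$ to $o'$.

On $o+B_{r_t}$ we have $|Dw_t-I|\le\eta_t$ and $|D^2w_t|\le\eta_t/r_t$. By (3.2), both bounds have small sums over $t$. Thus $\kappa$ is defined on the ball of radius $r_j/4$ about $o+z_{j+1}$, with bounded second derivative. Put $\zeta=z_{j+1}/\rho_n\in B_1$. For bounded $x$,
$$\kappa\big(o+\rho_n(\zeta+x)\big)=o'+\rho_n\big(Dx+O(\rho_n)\big),$$
where $D$ is a matrix with $\|D^{\pm1}\|\le2$.

*Leaving.* Apply the word for $x\mapsto\zeta+D^{-1}N'x$, and then $\kappa$. The point $o+\rho_nx$ goes to $y=o'+\rho_n(N'x+O(2^{-n/2}))$. Hence $(A')^{-i}h'(y)=x+O(2^{-9n/20})$. Since $w_+^i=g\circ(A')^{-i}\circ h'$ on $g((A')^iB_{R+2})$, following with $w_+^i$ gives $v_n$. ∎

### 3.4. Cheap maps

A *task* is a map $\Phi:X\to\mathbb R^d$, with $X\subset\mathbb R^d$, together with an integer $m\ge2$ called its size. A family of tasks is *cheap* if there is $C$ with the following property.

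> For each task in the family, each $b\ge m$ and each $n\ge b^C$, some word $w$ over $\mathcal V$ of length at most $n^C$ satisfies $|w^{[\rho_n]}-\Phi|\le2^{-b}$ on $X$.

Restrictions, finite unions and polynomial changes of size preserve cheapness. A single map is cheap if it forms a cheap family by itself.

**Lemma 3.5 (composition).** *A family is cheap if there are a cheap family $\mathcal C$ and a constant $C$ as follows. For each of its tasks $(\Phi,X,m)$ and each $b\ge m$, put $Q=b^C$. There are at most $Q$ tasks $(\Phi_i,X_i)$ in $\mathcal C$, of size at most $Q$, such that:*

- *their composition is within $2^{-b}$ of $\Phi$ on $X$;*
- *$X_i$ contains the $2^{-Q}$-neighbourhood of $\Phi_{i-1}\circ\cdots\circ\Phi_1(X)$;*
- *$\Phi_i$ is $2^Q$-Lipschitz on $X_i$.*

*Proof.* Apply the hypothesis with $b+1$, and approximate each $\Phi_i$ within $2^{-3Q^2}$. By induction, the error after $i$ factors is at most $2^{iQ-3Q^2}$, so the trajectories remain in the sets $X_i$. The total length is at most $Qn^{C'}$. ∎

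Affine maps with $\det A\ge0$ and coefficients at most $2^m$ are cheap on $B_{2^m}$. To see this, raise the singular values to at least $2^{-3b}$ and use Lemma 3.3.

The *shear by $q$ over $I$* is $x+q(x_1)e_2$ on $\{x_1\in I\}$. When we call it cheap with size $m$, we mean its restrictions to $B_{2^{m'}}$, as tasks of size $m'$, for all $m'\ge m$. Shears by $\pm(t+a)^2$, with $|a|\le2^m$, are cheap by Lemma 3.3 and affine conjugation. Conjugation also moves a shear to any other pair of coordinates.

The next lemma turns an iterated one-dimensional computation into a shear by its derivative, without a spare coordinate.

**Lemma 3.6.** *Let $q_1,\dots,q_N$ be real functions, $N\le m$, and let $I_i=q_i(I_{i-1})$, where $I_0,\dots,I_N$ are intervals in $[-2^m,2^m]$. Suppose that $\|q_i\|_{C^2}\le2^m$ on the $2^{-m}$-neighbourhood of $I_{i-1}$. Suppose also that the shears by $\pm q_i$ over these neighbourhoods belong, with size $m$, to a fixed cheap family. Put $f=q_N\circ\cdots\circ q_1$. Then the shears by $cf'$ over $I_0$, with $|c|\le2^m$, are cheap.*

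*Proof.* We work in the first two coordinates $(x,y)$, and may assume that $b\ge m$ is large. Set $\sigma=2^{-b^3}$ and $\tau=2^{-b^5}$. Define
$$G_i(x,y)=(q_i(x)+y,\,-\sigma x),\qquad G=(G^1,G^2)=G_N\circ\cdots\circ G_1.$$
Each $G_i^{\pm1}$ consists of a shear by $\pm q_i$ and a linear map of positive determinant. Also $\det DG=\sigma^N$.

For $\sigma=0$ we would have $G^1(x,0)=f(x)$. Comparing trajectories and using the chain rule gives
$$\partial_xG^1(x,0)=f'(x)+O(\sigma2^{Cb^2})\qquad(x\in I_0).$$
Now let $\Theta(z)=G^{-1}(G(z)+c\tau\sigma^Ne_2)$. The maps $G^{\pm1}$ have $C^2$ norm at most $2^{Cb^4}$ within distance $2^{-Cb^4}$ of $(x,0)$ and $G(x,0)$, respectively. Moreover, $\sigma^N(DG)^{-1}e_2=(-\partial_yG^1,\partial_xG^1)$. Hence, for $|y|\le2^b$,
$$\Theta(x,\tau y)=(x,\tau y)+c\tau(-\partial_yG^1,\partial_xG^1)(x,0)+O(\tau^22^{Cb^4}).$$
Dividing the second coordinate by $\tau$ gives $(x,y+cf'(x))$ within $2^{-b}$. Each shear by $\pm q_i$ is evaluated within $2^{-m-1}$ of $I_{i-1}$, so Lemma 3.5 applies. ∎

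**Lemma 3.7.** *Shears by the following functions are cheap, with size $m$:*

1. *polynomials of degree at most $m$ with coefficients at most $2^m$, over $[-2^m,2^m]$;*
2. *functions as in (F2), over $I$;*
3. *the functions $cH_\gamma(t-t_0)$ over $[-2^m,2^m]$, where $|c|,|t_0|\le2^m$, the number $\gamma\in[2^{-m},1]$ is a power of two, and*
$$H_\gamma(t)=\frac12+\frac{t}{2\sqrt{t^2+\gamma^4}}.$$

*Proof.* Let $N\in(m,2m]$ be a power of two. The function $(t+a)^N$ is obtained by repeated squaring, so Lemma 3.6 gives the shears by $c(t+a)^{N-1}$. For $a=0,\dots,N-1$, these powers form a basis of the polynomials of degree less than $N$. By Cramer's rule, the coefficients in this basis are at most $2^{m^C}$. Composition of shears adds their functions, which proves part 1. Part 2 follows from (F2).

For part 3, after affine changes it suffices to treat multiples of the derivative of $\sqrt{t^2+4^{-N}}$ on $[-1,1]$, with $N=O(m)$. Put
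$$Z_\lambda(\theta)=\arg(\cos\theta+i\lambda\sin\theta),\qquad\Psi(\theta)=\frac\pi2-\arctan(\cos\theta).$$
These functions are analytic near $[-\pi/2,\pi/2]$. In the variable $t=\tan\theta$, they are $t\mapsto\lambda t$ and $t\mapsto\sqrt{1+t^2}$. Therefore
$$\sqrt{t^2+4^{-N}}=\tan\circ Z_{1/2}^{\circ N}\circ\Psi\circ Z_2^{\circ N}\circ\arctan(t).$$
The final tangent is evaluated in $[0,\arctan\sqrt2]$. Only five fixed analytic functions occur, so part 2 and Lemma 3.6 finish the proof. ∎

### 3.5. Compiling a program

Take $R=20\sqrt d$ in Lemma 3.4. Let $\nu(z)=(z+(2,\dots,2))/10$, and put $\bar h=\nu\circ h$ and $\bar g=g\circ\nu^{-1}$. Then $\bar h(K)$ and $\bar g^{-1}(K)$ lie in $[0.1,0.4]^d$, and $\bar g$ is defined on $[-1,2]^d$.

**Proposition 3.8.** *Let $\Pi$ have $k$ digits, $M$ registers and $S$ steps. Let $b\ge M$ and $\theta\in[0,1/2]^d$. There is a word $w$ over $\mathcal V$ of length at most $(S+1)b^C$, defined on all of $K$ and bounded there by $C$, such that*
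$$\big|w(x)-\bar g\big(\Pi(\bar h(x)+\theta)\big)\big|\le C2^{-k}$$
*whenever every coordinate of $\bar h(x)+\theta$ is at distance at least $2^{-b}$ from $2^{-k}\mathbb Z$.*

*Proof.* We may assume that $M\ge3$ and that $b$ is large. Put $Q=b^4$, $\gamma=2^{-2Q}$ and $H=H_\gamma$.

A *routine* is a composition of affine maps with non-negative determinant and of *switches* $x_j\leftarrow x_j+cH(x_i-t_0)$, $i\ne j$. Its *hard version* uses the Heaviside function in place of $H$. Note that $0<H<1$, and that $H(t)$ is within $\gamma$ of the Heaviside function for $|t|\ge\gamma$.

Encode $a\in\{0,1\}^M$ by the *code point* $(0.a_1\dots a_M1,\frac12,\dots,\frac12)$. It lies on the segment $\Sigma=[0,1]\times\{\frac12\}^{d-1}$. To *reset* a coordinate is to set it to $\frac12$. A *move* from $x_i$ to $x_j$ is the pair of assignments
$$x_j\leftarrow\tfrac12x_j+\tfrac12H(x_i-\tfrac12),\qquad\text{then}\qquad x_i\leftarrow2x_i-H(x_j-\tfrac12).$$
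For $x_i,x_j\in(0,1)$, its hard version transfers the leading digit of $x_i$ to the front of $x_j$.

*Step 1: four routines.*

**Flush** resets $x_1$, makes $M$ moves from $x_2$ to $x_1$, and resets all other coordinates. Its hard version returns the code point of the first $M$ digits of $x_2$, in reverse order. Since $0<H<1$, Flush maps every point of $\mathbb R^d$ into $\Sigma$.

**Read** makes $k$ moves from each $x_i$, $i\ne2$, to $x_2$, multiplies $x_2$ by $2^{dk-M}$, and applies Flush. Its hard version encodes the initial registers of $\Pi$ in a fixed order.

**Gate** performs one step of $\Pi$, preceded and followed by prescribed permutations of the registers. It uses operations $x_1\leftarrow\alpha x_1+q(x_1)$, where $\alpha\in\{1,2\}$ and $q$ is constant on each interval $(i/8,(i+1)/8)$. Such an operation is obtained by resetting $x_2$, accumulating $q(x_1)$ in $x_2$ by switches, and applying a singular affine map.

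On code points, these operations realise any map of the first three digits, and also the cyclic shift of all $M$ digits. Thus $O(M^3)$ of them realise any permutation together with the required step. Finally set $x_2\leftarrow x_1$ and apply Flush, having reversed the digits beforehand. The hard version is constant on the $2^{-Q}$-neighbourhood of each code point, because errors grow by at most $2^{O(b^3)}$ before Flush discards them.

**Write** resets $x_2,\dots,x_d$ and makes $k$ moves from $x_1$ to each of them. After a suitable permutation in the last Gate, its hard version returns each coordinate of the output of $\Pi$ within $2^{-k}$.

*Step 2: comparison with the hard versions.* Each routine has $O(b^3)$ instructions with bounded coefficients. Consider inputs to Read whose coordinates are at distance at least $2^{-b-1}$ from $2^{-k}\mathbb Z$, and inputs to Gate and Write within $2^{-Q}$ of a code point. On these inputs, every argument of a hard switch has modulus at least $2^{-3b}$. By induction over the instructions, a routine differs from its hard version by at most $\gamma2^{O(b^3)}\le2^{-Q-1}$.

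*Step 3: Write is bounded near all of $\Sigma$.* During Write, a destination coordinate $x_j$ starts at $\frac12$ and stays in $[2^{-k-1},1-2^{-k-1}]$. If $|x_1-\frac12|<\gamma$ before a move, then $x_1\in[-2\gamma,1+2\gamma]$ afterwards. Otherwise the new $x_j$ lies on the same side of $\frac12$ as $x_1$, at distance at least $\gamma$ from it.

In either case, a distance $e$ from $x_1$ to $[0,1]$ grows to at most $2e+2\gamma$. Hence Write maps the $2^{-Q}$-neighbourhood of $\Sigma$ into $[-\frac12,\frac32]^d$.

*Step 4: assembly.* Precede Read by $z\mapsto\nu(z)+\theta$, and follow Write by $\nu^{-1}$. By Lemmas 3.5 and 3.7, the routines form a cheap family of tasks of size $b$ on $B_R$. For $n=b^C$, approximate each within $2^{-Q-1}$. Concatenate $u_n$, Read, the Gates, Write and $v_n$, using one idle Gate if $S=0$.

For every $x\in K$, the state after Read and after each Gate is within $2^{-Q}$ of $\Sigma$. So $w$ is defined and bounded on $K$, by Step 3. For the inputs specified in the statement, Step 2 shows inductively that the state is within $2^{-Q}$ of the correct code point. The required precision therefore does not depend on $S$, and the estimate follows from Lemma 3.4. ∎

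### 3.6. Proofs of Theorem 2.3, Corollary 2.4 and Theorem 2.6

*Proof of Theorem 2.3.* Let $\Pi$ attain $\mathsf C=\mathsf C(F,\varepsilon)$, with $k_0\le\mathsf C$ digits. Put $k=\lceil C_1(\mathsf C+\log(1/\varepsilon))\rceil$, with $C_1$ large.

By (F3), a program $\Pi'$ with $k$ digits and size at most $k^C$ can evaluate $\bar h^{-1}$, run $\Pi$, and evaluate $\bar g^{-1}$, each evaluation having error $O(2^{-k})$. Apply Proposition 3.8 to $\Pi'$, with $\theta=0$ and $b=k^C\ge2k$.

We obtain $|w-\Pi|\le C2^{-k}$, except where $\bar h(x)$ is within $2^{-b}$ of the grid of $\Pi'$, or $x$ is within $C2^{-k}$ of the grid of $\Pi$. This exceptional set has measure $O(2^{k-b}+2^{k_0-k})$, and $w$ is bounded on it. For large $C_1$, it follows that $\|w-\Pi\|_{L^p(K)}\le\varepsilon$. This proves (2.1).

For (2.2), let $w$ be a word of length $L$ with $\|w-F\|_{L^p(K)}\le\varepsilon$. The layers have uniformly bounded displacement and, by Cauchy's estimate, a common Lipschitz constant. So the trajectories from $K$ stay in $B_{C(L+1)}$. To evaluate $w$ within $\varepsilon$, it suffices to evaluate each layer to $O(L+\log(1/\varepsilon))$ digits. By (F3), this takes a program of polynomial size. Projecting the output onto $K$ does not increase its distance from $F$. ∎

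*Proof of Corollary 2.4.* Suppose the fields are bounded by $H$ on $\{|\operatorname{Im}z|<\rho\}$, and let $t_0=\rho/(2H)$. The set $\mathcal L=\mathcal A_{\mathcal F,t_0}$ is universal, and it is uniformly analytic on the strip of half the width. Its words of length $L$ form $\mathcal A_{\mathcal F,Lt_0}$. Hence $T_{\mathcal F}\le t_0\mathsf D_{\mathcal L}\le T_{\mathcal F}+t_0$, and Theorem 2.3 applies. ∎

*Proof of Theorem 2.6.* A table with $N$ entries, whose keys and values have $O(k)$ bits, can be searched with $O(k)$ registers and $O(Nk)$ steps. One compares the input with each key in turn and writes the value when they agree.

For part 1, take $k=\lceil C_1\log\frac1{\delta\varepsilon}\rceil$. Since $\bar h$ is bi-Lipschitz, the points $\bar h(x_i)+\theta$ lie in distinct cells of side $2^{-k}$, for every $\theta$. Also $\log N=O(k)$. So, for a suitable $b=O(k)$, a union bound over $\theta\in[0,2^{-k}]^d$ gives a shift for which all these points are at distance at least $2^{-b}$ from the grid. Tabulate the values $\bar g^{-1}(y_i)$ and apply Proposition 3.8.

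For part 2, extend $F$ to a neighbourhood of $K$ with comparable Hölder norm. Then $\bar g^{-1}\circ F\circ\bar h^{-1}$ has bounded $C^s$ norm near $\bar h(K)$. Tabulate its Taylor polynomials of degree $\lceil s\rceil-1$ on dyadic cells of side comparable to $c\varepsilon^{1/s}$, using $k=O(\log(1/\varepsilon))$ digits. Lookup and evaluation take $O(k^2)$ registers and $O(\varepsilon^{-d/s}k+k^2)$ steps. Apply Proposition 3.8 with $b=C_1k^2$. For large $C_1$, the exceptional set contributes at most $\varepsilon/2$ to the $L^p$ error.

For the lower bounds, there are at most $(|\mathcal V|+1)^L$ words of length at most $L$. There are at least $(c/\varepsilon)^{dN}$ label vectors that are $3\varepsilon$-separated. The standard packing by sums of disjoint bumps gives $2^{c\varepsilon^{-d/s}}$ Hölder targets that are $3\varepsilon$-separated in $L^1$. Separated targets need different words. ∎

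### 3.7. Proof of Theorem 2.5

Affine maps and shears have constant Jacobian, so uniform approximation needs one further generator. We first reduce the problem to Fourier modes. A *mode* is a field $Z=v\cos(\xi\cdot x+\theta)$ with $\xi\in\mathbb Z^d$. It is *transversal* if $v\cdot\xi=0$, and *longitudinal* if $v$ is parallel to $\xi\ne0$.

**Lemma 3.9.** *Let $X_t$ be a $2\pi$-periodic field, piecewise continuous in $t\in[0,1]$, with Fourier coefficients bounded by $Ce^{-c\sqrt{|\xi|}}$. For large $b$, its time-one map is uniformly within $2^{-b}$ of a composition of at most $b^C$ maps $\mathrm{id}+Z$. Each $Z$ is a transversal or longitudinal mode with $|\xi|\le b^6$ and $|v|\le b^{-20}$, and all partial compositions stay within a bounded distance of the identity. If $\operatorname{div}X_t=0$, only transversal modes are needed.*

*Proof.* Discarding the frequencies above $b^3$ changes the flow by $O(e^{-cb^{3/2}})$. The truncated field is bounded in $C^1$, uniformly in $b$, on the strip $|\operatorname{Im}z|\le b^{-3}$. Divide $[0,1]$ into $b^N$ equal intervals, with $N$ a large constant. Each transition map is then $\mathrm{id}+O(b^{-N})$ on the strip of width $b^{-3}/2$.

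Put $\delta=b^{-4}/8$. Suppose that $\phi=\mathrm{id}+Y$, where $Y$ is real, periodic and holomorphic, and $|Y|\le e\le Cb^{-N}$ on the strip of width $r\ge\delta$. Then $|\hat Y(\xi)|\le e\exp(-r|\xi|)$. Split $Y$ into transversal and longitudinal modes. On the strip of width $r-\delta/2$, the following hold with $C_1$ depending only on $d$:

- the $C^1$ norms of the modes sum to at most $e\delta^{-C_1}$;
- the modes with $|\xi|>b^6$ sum to at most $e/8$;
- if $\det D\phi=1$, the longitudinal modes sum to at most $e^2\delta^{-C_1}$.

The last assertion holds because $\det(I+DY)=1$ gives $\operatorname{div}Y=O(e^2\delta^{-2})$ on the strip of width $r-\delta/4$.

Let $\psi$ be the composition of the maps $\mathrm{id}+Z$ over the modes with $|\xi|\le b^6$, omitting the longitudinal ones in the volume-preserving case. For $N$ large, on the strip of width $r-3\delta/4$ we have $\|\psi-\mathrm{id}\|_{C^1}\le\delta/100$ and
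$$|\psi-\phi|\le e/8+Ce^2\delta^{-2C_1}\le e/4.$$
Thus $\phi=\psi\circ\phi'$, with $|\phi'-\mathrm{id}|\le e/2$ on the strip of width $r-\delta$. In the volume-preserving case, $\phi'$ also preserves volume.

Repeat this $2b$ times and drop the last remainder. Each transition map is approximated within $O(2^{-2b}b^{-N})$, by modes whose $C^1$ norms have sum at most 1. The truncated flow has bounded Lipschitz constants, so summing these errors proves the lemma. ∎

*Proof of Theorem 2.5.* Choose $R$ in Lemma 3.4 so large that $P=g^{-1}\circ F\circ h^{-1}$ is defined near $B_{3\sqrt d}$. It suffices to show that $P$ is cheap on this ball. A word for $P$, placed between $u_n$ and $v_n$, then approximates $F$ on $K$.

*Step 1: volume-preserving germs.* The transversal maps in Lemma 3.9 are rotated shears or translations. They are cheap on any fixed ball, with size $b$, by Lemma 3.7.

Let $\phi$ be an analytic germ with Jacobian 1. After affine changes, $\phi(0)=0$ and $D\phi(0)=I$. The velocity of the isotopy $\phi(tx)/t$ is analytic and divergence-free on a fixed small ball. By the Poincaré lemma, it is the divergence of an analytic antisymmetric matrix field. Multiply that matrix field by a Gevrey cut-off, take its divergence, and periodise. By (F4) and Lemmas 3.9 and 3.5, $\phi$ is cheap near 0.

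*Step 2: multiplication.* By universality, choose an analytic word $w$ such that $\Gamma=h\circ w\circ g$ is defined near 0 and its Jacobian $J_\Gamma$ satisfies $J_\Gamma(0)>0$ and $\nabla J_\Gamma(0)\ne0$. Add the layers of $w$ to $\mathcal V$. The words $u_n\circ w\circ v_n$ show that $\Gamma$ is cheap near 0.

Since $d\ge2$, the function $J_\Gamma$ can be completed to local analytic coordinates with Jacobian 1. Thus there is a volume-preserving germ $\phi$ at $(J_\Gamma(0),0,\dots,0)$ with $J_\Gamma\circ\phi=x_1$. Consequently $\Gamma\circ\phi$ has the same Jacobian as
$$\mathsf m(x)=(x_1,x_1x_2,x_3,\dots,x_d).$$
So $\mathsf m=\psi\circ\Gamma\circ\phi$ for a volume-preserving germ $\psi$, and $\mathsf m$ is cheap near this point by Step 1. After linear rescalings, $\mathsf m$ is cheap on every bounded subset of $I\times\mathbb R^{d-1}$, for some interval $I$ around 1.

*Step 3: longitudinal modes.* Write $(x,y)$ for the first two coordinates. For a function $\chi$ with non-vanishing derivative, let
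$$L_\chi(x,y)=(\chi(x),\,y/\chi'(x)).$$
Apply in turn $y\leftarrow\tau y$, $\ y\leftarrow y+\chi(x)$, $\ x\leftarrow x-\chi^{-1}(y)$ and $(x,y)\leftarrow(y,-x/\tau)$. The result is $L_\chi+O(\tau)$. Hence the maps $L_\chi$ are cheap on bounded sets whenever $\chi^{\pm1}$ are bounded in $C^2$ and satisfy (F2) on slightly larger intervals.

After a rotation, a longitudinal map from Lemma 3.9 is $(x,y)\mapsto(q(x),y)$, where $q(x)=x+a\cos(\omega x+\theta)$, $|a|\le b^{-20}$ and $\omega\le b^6$. We need it on a fixed bounded set. Put
$$\chi_1(x)=1+cx,\qquad\chi_2=q'/\chi_1,$$
with $c>0$ a small constant. For large $b$, both functions take values in the interior of $I$ and have derivatives bounded away from zero. These two functions, $q$, and the three inverses are bounded in $C^2$ and satisfy (F2) with $m=O(b^6)$.

We have $L_\chi^{-1}=L_{\chi^{-1}}$ and
$$L_\chi^{-1}\circ\mathsf m\circ L_\chi(x,y)=(x,\chi(x)y).$$
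Composing these maps for $\chi_1$ and $\chi_2$ gives $(x,q'(x)y)$. Following with $L_q$ gives $(q(x),y)$. So the longitudinal maps are cheap.

*Step 4: conclusion.* Join the identity to the affine part of $P$ by orientation-preserving affine maps, and continue with $P(0)+t^{-1}(P(tx)-P(0))$. This gives an isotopy $P_t$ of analytic embeddings of a neighbourhood of $B_{3\sqrt d}$. Multiply its velocity by $\chi\circ P_t^{-1}$, where $\chi$ is a Gevrey cut-off equal to 1 on that ball. Rescale the support into $(-\pi,\pi)^d$ and periodise. By (F4), Lemma 3.9 applies. Steps 1 and 3 and Lemma 3.5 show that $P$ is cheap. ∎

### 3.8. Discussion of the universality hypothesis

*Proof of Proposition 2.2.* Let $\mathfrak g$ be the set of smooth fields whose flows, on each ball and for small times of both signs, are $C^\infty$ limits of words that are smooth near the ball. In the analytic case, require analytic words. The Trotter and commutator formulas and continuous dependence show that $\mathfrak g$ is a closed Lie algebra. Every orientation-preserving diffeomorphism of $\mathbb R^d$ is smoothly isotopic to the identity, by the isotopy in Step 4 above. Freezing its velocity on short time intervals shows that universality holds if $\mathfrak g$ contains all fields.

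This proves case 1. In case 2, $\mathfrak g$ contains $v\sigma(a\cdot x+b)$ for small $a$, directly or by Euler's method. Differentiating in $a$ at $a=0$, for suitable $b$, gives every polynomial field.

In case 3, some component of the field is non-affine on some line. Being Lipschitz, this restriction $\sigma$ is not a polynomial. Affine invariance gives all fields $v\sigma(a\cdot x+b)$, and we argue as in case 2.

In case 4, large biases give all affine flows on any ball. The time-$2T$ flow of $(1+\operatorname{ReLU}(x_1-T))e_1$ acts on $\{|x_1|<T\}$ by the analytic map $x_1\mapsto T-1+e^{T+x_1}$. Conjugating translations by this map shows that $e^{-x_1}e_1\in\mathfrak g$. Linear conjugation then gives all fields $e^{a\cdot x}v$ with $a\cdot v\ne0$, and their span is dense. ∎

**Example 3.10 (density in $L^p$ gives no rate).** Let $z=(\frac12,\dots,\frac12)$, and let $\tau$ be translation by $e_1$. Compactly supported diffeomorphisms are dense in $L^p_{\rm loc}$ among continuous maps [6]. After changes on sets of small measure, we obtain a dense sequence $\psi_j$, each equal to the identity near $z+\mathbb Ze_1$. Choose $R_j\ge j+d$ with $\operatorname{supp}\psi_j\subset B_{R_j-1}$.

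For rapidly increasing integers $N_j$, let $\psi=\tau^{N_j}\psi_j\tau^{-N_j}$ on the disjoint balls $\tau^{N_j}B_{R_j}$, and $\psi=\mathrm{id}$ elsewhere. The words over $\{\tau,\tau^{-1},\psi\}$ are dense in $L^p_{\rm loc}$, because $\tau^{-N_j}\psi\tau^{N_j}=\psi_j$ on $B_{R_j}$.

However, every word of length at most $N_{j+1}/2$ acts on a ball about $z$ as a translation along $e_1$. The radius of this ball depends only on $\psi_1,\dots,\psi_j$. The $L^p$ distance from such a word to $F=0$ is therefore bounded below independently of $N_{j+1}$. So $\mathsf D(0,\varepsilon)$ can be made to exceed any prescribed function along a sequence $\varepsilon\to0$.
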